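# POLICY GRADIENTS WITH SIZE-FREE VARIANCE FOR GREEDY INDEPENDENT-SET POLICIES OF BOUNDED RATE SPAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neural policy for maximum weight independent set can predict one rate per vertex and then sample a greedy solution. Averaging its policy gradient over construction orders reduces noise, but even the average over all orders can leave each coordinate with variance proportional to the size of the graph. We remove this dependence for policies whose rates lie within a factor $\kappa$ of each other. Let the graph have $n$ vertices, $m$ edges and vertex values of magnitude at most one. From one rollout and $O(\kappa^2(n+m)\log n)$ expected operations, we compute an unbiased gradient whose variance at each vertex $v$ is at most $6\kappa^2(\deg v+1)$, on every graph. On explicit unit-rate graphs of every maximum degree, complete order marginalization with a fixed batch size has total variance larger by a factor $\Omega(n)$. At additional cost in the degrees, we obtain either variance $16\kappa^2$ at every vertex or a diagonal bound on the whole covariance matrix. For smooth, locally computed policies on bounded-degree graphs, the matrix bound gives approximate stationarity of the per-vertex objective in time independent of $n$. The main tool is a second-moment bound for the cascade caused by changing one greedy decision. Polynomial dependence on $\kappa$ is necessary under the Orthogonal Vectors conjecture. A sampling deadline bounds the relevant parameter for arbitrarily small rates, at the price of changing the objective.

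## 1 INTRODUCTION

Policy gradients train a solver by multiplying the score of a sampled solution by its centered reward (Williams, 1992; Kool et al., 2020). For independent sets, many construction orders give the same solution and different scores. Shared Order Marginalization (SOM) averages a large family of these orders efficiently (Anonymous, 2027). Its covariance never exceeds that of the raw estimator, and its authors report a reduction of about one third. They also note that the reduction has no guarantee that is uniform over graphs.

A more thorough order average cannot solve the underlying problem. The reward is a sum over the whole graph, so its fluctuations enter the signal of every vertex. All orders of a solution have the same reward, and averaging over them leaves these fluctuations in place. We therefore ask whether an unbiased gradient can have noise that does not grow with the graph, at about the cost of one rollout.

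The natural remedy is to ask what would have happened had one vertex been decided the other way. Two obstacles stand in its way. Answering separately for every vertex takes $n$ rollouts. Also, one changed decision can reverse the entire greedy solution, so the answers may themselves have large variance.

We overcome both obstacles with one inequality. As the change spreads, some vertices become uncertain. The squared rate mass of those vertices, plus the mass of the edges joining them to the unaffected available vertices, is a supermartingale. This quantity controls both the second moment of the cascade and the work needed to compute it from a stored rollout.

For bounded values and bounded rate span, we prove the following.

- **Degree-bounded variance in near-linear time.** One rollout gives an unbiased gradient with variance $O(\deg v+1)$ at each vertex, on every graph. Evaluating the counterfactuals of unselected vertices as well lowers this to an absolute constant (Theorem 3.2).
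- **A covariance bound for network parameters.** A second estimator has covariance dominated by a multiple of the diagonal degree matrix. A single random term of it trains a local policy without reading the whole graph (Theorem 3.3 and Corollary 3.4).
- **Separation from order averaging.** Complete order marginalization can be worse by a factor of order $n$. On every bounded-degree graph without isolated vertices, a method that sees only total rewards needs $\Omega(n)$ of them under a Gaussian prior on values (Propositions 4.1 and 4.2).

Proposition 4.3 gives conditional evidence that the span restriction is needed. The results are theoretical, and we report no experiments. Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 PRELIMINARY AND CHALLENGE

### 2.1 A GREEDY POLICY AS A RACE OF CLOCKS

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices, $m$ edges, maximum degree $\Delta$ and values $|w_v|\le1$. Write $N(v)$ and $N[v]$ for open and closed neighborhoods, and put
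$$d_v=|N[v]|,\qquad \bar d=\frac1n\sum_v d_v,\qquad D=\operatorname{diag}(d_v).$$
A policy supplies rates $\lambda_v=e^{z_v}$. We write $\lambda(A)=\sum_{v\in A}\lambda_v$.

Each vertex has an independent clock $T_v\sim\mathrm{Exp}(\lambda_v)$, and all vertices start available. When an available vertex rings, it is selected and its closed neighborhood becomes unavailable. Fix a deadline $H\in(0,\infty]$, and let $S$ be the set selected by time $H$. The objective and its gradient are
$$J(z)=\mathbb E\,w(S),\qquad g=\nabla_zJ. \tag{1}$$
With $H=\infty$, memorylessness shows that this is the sampler studied by SOM, and $J$ is its objective before division by $w(V)$.

Our bounds depend on the **rate span** $\kappa$, defined by
$$\mu=\min_v\lambda_v,\qquad h=\min\{H,1/\mu\},\qquad \kappa=\max\{1,\;h\max_v\lambda_v\}. \tag{2}$$
Without a deadline, $\kappa$ is the ratio of the largest rate to the smallest. Running times count unit-cost real operations, exponential draws and array accesses. They exclude evaluating the network.

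### 2.2 SAME ORDER AVERAGE, GROWING NOISE

Take $H=\infty$. The complete order average of the score is $s_S=\nabla_z\log\Pr(S)$. Given $\ell\ge2$ independent solutions, the leave-one-out estimator (RLOO) with an order average is
$$\widehat g=\frac1\ell\sum_{i=1}^{\ell}\Big(w(S_i)-\frac1{\ell-1}\sum_{j\ne i}w(S_j)\Big)\bar s_i,\qquad \mathbb E[\bar s_i\mid S_1,\dots,S_\ell]=s_{S_i}. \tag{3}$$
This covers the raw score, SOM, stationary swap chains and complete marginalization.

On a union of disjoint unit-rate edges, every coordinate of $s_S$ equals $\pm1/2$. If the endpoints of each edge have values $1$ and $1/2$, the reward has variance of order $n$. Every coordinate of (3) then has variance at least of order $n/\ell$, although its mean depends on one edge. We need to attribute reward changes to individual decisions, including on graphs where those decisions interact.

## 3 METHOD

### 3.1 ONE CLOCK, TWO OUTCOMES

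Fix $v$ and all clocks except $T_v$. Let $S_v^-$ be the output on $G-v$. Let $S_v^+$ consist of $v$ and the output on $G-N[v]$. Let $\tau_v$ be the first clock of a neighbor of $v$ in $S_v^-$, or $H$ if there is no such neighbor. Put
$$X_v=\lambda_v\tau_v,\qquad \delta_v=w(S_v^+)-w(S_v^-),\qquad K_v=|S_v^+\triangle S_v^-|.$$

If $T_v>\tau_v$, then $v$ is not selected and has no effect, so $S=S_v^-$. If $T_v<\tau_v$, then $v$ is selected and none of its neighbors is, so $S=S_v^+$. Hence
$$J=\mathbb E\big[w(S_v^-)+(1-e^{-X_v})\delta_v\big].$$
The law of the other clocks does not involve $z_v$, and differentiation gives
$$g_v=\mathbb E\big[X_ve^{-X_v}\delta_v\big]. \tag{4}$$
This yields two unbiased estimators:
$$\widehat g_v^{\rm sel}=\mathbf 1_{\{v\in S\}}\frac{X_v}{e^{X_v}-1}\,\delta_v,\qquad \widehat g_v^{\rm all}=X_ve^{-X_v}\,\delta_v. \tag{5}$$
Both coefficients are zero when $X_v=\infty$. Identity (4) is an instance of conditional Monte Carlo differentiation (Fu & Hu, 1997; Titsias & Lázaro-Gredilla, 2015). Our contribution concerns its variance and its cost.

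### 3.2 WHY LARGE CASCADES DO NO HARM

At the center of a unit-rate star with $L$ leaves, the cascade has size $K_v=L+1$. However, the threshold $\tau_v$ has mean $1/L$. The following theorem shows that this compensation holds on every graph.

**Theorem 3.1 (Second moments of a greedy cascade).** For every graph, all positive rates, every deadline and every vertex $v$,
$$\mathbb E\big[\min(1,X_v)K_v^2\big]\le6\kappa^2d_v,\qquad \mathbb E\big[\min(1,X_v^2)K_v^2\big]\le16\kappa^2. \tag{6}$$
Consequently $\operatorname{Var}w(S)\le6\kappa^2(n+2m)$.

For unit rates, the star shows that both bounds in (6) have the correct order. Appendices B.1 and B.2 give the proof.

### 3.3 SHARING ONE ROLLOUT AMONG ALL CASCADES

Sample the clocks once, and delete from the adjacency lists all vertices whose clocks exceed $H$. Call the other vertices *retained*. Run the greedy process, and store two items for each retained vertex $y$:

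- its exit time $e_y$, at which it becomes unavailable;
- the list $L_y$ of its selected neighbors with earlier clocks, in clock order.

Sort each adjacency list by decreasing exit time. Algorithm 1 then evaluates a counterfactual without rescanning full neighborhoods along the cascade.

**Algorithm 1** The cascade of a vertex $v$

1. Mark $v$ and its retained neighbors. Put these neighbors in a queue keyed by clock, and set $F=\varnothing$.
2. While the queue is nonempty, remove its earliest vertex $y$ and scan $L_y$ until an unmarked vertex is found.
   - If one is found, discard $y$.
   - Otherwise, add $y$ to $F$. Mark and enqueue every unmarked retained neighbor $x$ of $y$ with $e_x\ge T_y$.
3. Return $\tau_v=\min\big(\{H\}\cup\{T_y:y\in F\}\big)$ and
$$\delta_v=w_v+w\big(\mathrm{Greedy}(F\setminus N(v))\big)-w\big(\mathrm{Greedy}(F)\big).$$
Here Greedy runs on the induced subgraph in clock order, using pairwise adjacency tests.

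**Theorem 3.2 (Size-free variance from one rollout).** For every graph, rates and deadline of span $\kappa$, and values $|w_v|\le1$, both estimators in (5) are unbiased for $g$. Moreover:

(a) $\mathbb E(\widehat g_v^{\rm sel})^2\le6\kappa^2d_v$ for every $v$. The whole vector takes $O(\kappa^2(n+m)\log n)$ expected operations.

(b) $\mathbb E(\widehat g_v^{\rm all})^2\le16\kappa^2$ for every $v$. The whole vector takes $O(\kappa^2\sum_vd_v^2\log n)$ expected operations.

Neither estimator needs a baseline or a second sampled solution. Appendix B.3 proves the theorem.

### 3.4 CONTROLLING THE WHOLE COVARIANCE

A network shares parameters among vertices, so its gradient also depends on correlations between coordinates. Theorem 3.2 does not rule these out. We control them by giving each reward term its own small simulation.

To decide whether a root $u$ is selected, draw $T_u$ and answer no if $T_u>H$. Otherwise *call* $u$. A called vertex $x$ calls its earlier neighbors in clock order until one reports that it is selected. It reports itself selected if none does. Clocks are drawn when first needed, and answers are cached. This is the recursive greedy oracle of Nguyen & Onak (2008).

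Let $P_u$ be the set of called vertices. The recursion determines $e_x$ for every $x\in P_u$. Define the exposure of a vertex $y$ by
$$c_y=\begin{cases}T_y,&y\in P_u,\\ \max\big(\{0\}\cup\{e_x:x\in P_u\cap N(y)\}\big),&y\notin P_u.\end{cases}$$
If $T_u>H$, instead put $c_u=H$ and all other exposures equal to zero. The root's contribution is
$$\widehat g^{(u)}=w_u\mathbf 1_{\{u\in S\}}\,\xi,\qquad \xi_y=\mathbf 1_{\{y\in P_u\}}-\lambda_yc_y. \tag{7}$$

**Theorem 3.3 (Diagonal covariance bound).** Under the assumptions of Theorem 3.2, let $\widehat g^{\rm loc}=\sum_u\widehat g^{(u)}$, with independent clocks for each root. Then
$$\mathbb E\,\widehat g^{\rm loc}=g,\qquad \operatorname{Cov}(\widehat g^{\rm loc})\preceq\sum_u\mathbb E\big[\widehat g^{(u)}\widehat g^{(u)\top}\big]\preceq\kappa^2D. \tag{8}$$
The expected work is $O(\kappa^2\log(\Delta+2)\sum_vd_v^2)$. The objective also satisfies $-\kappa^2D\preceq\nabla_z^2J\preceq\kappa^2D$.

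For any network Jacobian $B_\theta=\partial z_\theta/\partial\theta$, the parameter gradient therefore has covariance at most $\kappa^2B_\theta^\top DB_\theta$. Appendix B.4 gives the proof.

### 3.5 TRAINING WITHOUT READING THE WHOLE GRAPH

A uniformly chosen term of $\widehat g^{\rm loc}$ is unbiased for $g/n$. It can replace training on induced patches, which in general changes the objective at the patch boundary.

**Corollary 3.4 (Size-free training).** Suppose $0\le w_v\le1$. Suppose the policy $z_\theta$ is twice continuously differentiable, and that for all $\theta$ and $v$ its span is at most $\kappa$, $\|\nabla_\theta z_v\|\le\Gamma$ and $\|\nabla^2_\theta z_v\|_{\rm op}\le\Gamma^2$. Put $f(\theta)=J(z_\theta)/n$ and $\Lambda=\kappa^2\Gamma^2\bar d$. At each step choose a uniform root $u$ and update
$$\theta\leftarrow\theta+\frac{\varepsilon^2}{5\Lambda^2}\,B_\theta^\top\widehat g^{(u)}.$$
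A uniformly chosen iterate among the first $\lceil10\Lambda^2/\varepsilon^4\rceil$ satisfies $\mathbb E\|\nabla f\|^2\le\varepsilon^2$. Each step reads at most $1+\kappa^2n^{-1}\sum_vd_v^2$ rates in expectation.

Suppose the degrees are bounded and each rate and its derivative can be evaluated at a cost independent of $n$, as in a fixed message-passing network. Then the total training time is independent of $n$. A model with global attention still pays for its full forward and backward passes.

## 4 COMPARISON AND LIMITS

### 4.1 WHAT ORDER AVERAGING CANNOT REMOVE

**Proposition 4.1 (A floor for every order average).** For all $k,\Delta\ge1$, there is a graph with $n=4k\Delta$ vertices, maximum degree $\Delta$ and values in $\{1/2,1\}$ with the following property. At unit rates and $H=\infty$, every estimator of the form (3) has variance at least $n\Delta/(256(\ell-1))$ at half of the vertices.

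On these graphs, the total variance of (3) is $\Omega(n^2\Delta/\ell)$, while that of $\widehat g^{\rm sel}$ is $O(n\Delta)$. Giving RLOO $O(\log n)$ rollouts to match our work, and making its order average free, leaves a gap of $\Omega(n/\log n)$. Table 1 summarizes the comparison.

**Table 1:** Guarantees at unit rates without a deadline.

| Estimator | Expected work | Variance |
|---|---|---|
| RLOO with any order average | $\ell$ rollouts plus averaging | can be $\Omega(n\Delta/\ell)$ at half of the vertices |
| $\widehat g^{\rm sel}$ | $O((n+m)\log n)$ | at most $6d_v$ at every vertex |
| $\widehat g^{\rm all}$ | $O(\sum_vd_v^2\log n)$ | at most $16$ at every vertex |
| $\widehat g^{\rm loc}$ | $O(\sum_vd_v^2\log(\Delta+2))$ | covariance at most $D$ |

The example is disconnected, but the obstruction does not depend on that. It comes from observing only total rewards.

**Proposition 4.2 (Total rewards are insufficient).** For each $\Delta$ there is $c_\Delta>0$ such that the following holds on every graph with degrees between $1$ and $\Delta$, at unit rates and $H=\infty$. Let the values be independent standard Gaussians. Any algorithm that learns about them only through $\ell\le c_\Delta n$ adaptively chosen rewards $w(S_i)$ has $\mathbb E\|\widehat g-g\|^2\ge c_\Delta n$. Under the same prior, the mean of $\ell$ independent copies of $\widehat g^{\rm all}$ has error at most $16n/\ell$.

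### 4.2 THE ROLE OF THE SPAN

The Orthogonal Vectors conjecture concerns two lists of $\ell$ vectors in $\{0,1\}^p$. It states that, for every $\epsilon>0$, no bounded-error algorithm decides in time $\ell^{2-\epsilon}\operatorname{poly}(p)$ whether the lists contain an orthogonal pair. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Proposition 4.3 (Unrestricted rates are hard).** Assume this conjecture and fix $\epsilon>0$. Consider $H=\infty$, values in $\{0,1\}$ and polynomially bounded integer rates. No $O((n+m)^{2-\epsilon})$-time algorithm estimates $g_v$ at a given degree-one vertex to within $1/10$ with probability $2/3$ on all such instances.

Thus the two factors $\kappa^2$ in Theorem 3.2(a) cannot both be replaced by $\kappa^{o(1)}$. We do not claim that the exponent two is optimal.

A deadline avoids a large span without excluding good solutions. If all rates lie in $(0,1]$ and $H\ge1$, then $\kappa\le H$, however small the rates become. For nonnegative values, give an optimal independent set rate one and let the other rates tend to zero. The objective then tends to $(1-e^{-H})$ times the optimum. Completing the set after the deadline can only add value. Our estimators are unbiased for the deadline objective, which is a lower bound on the completed one.

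## 5 CONCLUSION

For fixed-rate greedy policies of bounded span, gradient noise need not grow with the graph. A single supermartingale bounds the variance of counterfactual credit and the cost of computing it, which gives a polynomial improvement over every order average on explicit graphs. Local simulation extends the improvement to shared network parameters.

These guarantees concern gradient estimation and stationarity, and they do not imply that training finds a maximum weight independent set. Two questions remain open. The first is whether constant coordinate variance, or the matrix bound (8), can be attained in near-linear time on dense graphs. The second is which decision-dependent policies admit similar bounds, since our cancellations use fixed rates.

## STATEMENT OF AI USE

This manuscript, including its proofs, was produced by an AI model.

## REFERENCES

Anonymous. Shared order marginalization for training Graph Transformers on independent sets. Submission to ICLR, 2027.

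S. Behnezhad, M. Derakhshan, M. Hajiaghayi, C. Stein, and M. Sudan. Fully dynamic maximal independent set with polylogarithmic update time. *FOCS*, 2019.

G. Blelloch, A. Brady, L. Dhulipala, J. Fineman, and J. Lo. Parallel batch-dynamic maximal independent set. arXiv:2604.07515, 2026.

K. Censor-Hillel, E. Haramaty, and Z. Karnin. Optimal dynamic distributed MIS. *PODC*, 2016.

S. Chechik and T. Zhang. Fully dynamic maximal independent set in expected poly-log update time. *FOCS*, 2019.

M. Dalirrooyfard, K. Makarychev, and S. Mitrović. A simple average-case analysis of recursive randomized greedy MIS. arXiv:2604.01462, 2026.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3), 1981.

J. Foerster, G. Farquhar, T. Afouras, N. Nardelli, and S. Whiteson. Counterfactual multi-agent policy gradients. *AAAI*, 2018.

M. Fu and J.-Q. Hu. *Conditional Monte Carlo: Gradient Estimation and Optimization Applications*. Kluwer, 1997.

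S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

W. Kool, H. van Hoof, and M. Welling. Estimating gradients for discrete random variables by sampling without replacement. *ICLR*, 2020.

H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.

G. Qu, A. Wierman, and N. Li. Scalable reinforcement learning of localized policies for multi-agent networked systems. *L4DC*, 2020.

J. Schulman, N. Heess, T. Weber, and P. Abbeel. Gradient estimation using stochastic computation graphs. *NeurIPS*, 2015.

M. Shaikh. Variance of random greedy independent sets in triangle-free graphs. arXiv:2609.14826, 2026.

K. Struminsky, A. Gadetsky, D. Rakitin, D. Karpushkin, and D. Vetrov. Leveraging recursive Gumbel-max trick for approximate inference in combinatorial spaces. *NeurIPS*, 2021.

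M. K. Titsias and M. Lázaro-Gredilla. Local expectation gradients for black box variational inference. *NeurIPS*, 2015.

R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

Y. Yoshida, M. Yamamoto, and H. Ito. An improved constant-time approximation algorithm for maximum matchings. *STOC*, 2009.

## A RELATED WORK

### A.1 CONDITIONING AND CREDIT ASSIGNMENT

SOM and the unordered-set estimator of Kool et al. (2020) integrate out sampling orders. Smoothed perturbation analysis and local expectation gradients instead integrate out one random input (Fu & Hu, 1997; Titsias & Lázaro-Gredilla, 2015). Counterfactual baselines apply a related idea to agents (Foerster et al., 2018). Our estimators (5) belong to this second family. Those general methods do not bound the cost or the variance of counterfactuals on arbitrary conflict graphs.

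Stochastic computation graphs pair each reward with the scores of its ancestors (Schulman et al., 2015). Struminsky et al. (2021) differentiate the likelihood of an algorithm's trace. Estimator (7) applies both ideas to a random local computation. Networked reinforcement learning obtains scalability by truncating distant effects, which introduces bias (Qu et al., 2020). We use no truncation.

### A.2 STABILITY OF RANDOM GREEDY

Censor-Hillel et al. (2016) prove that one graph update changes a uniform random greedy set by at most one vertex in expectation, and they show that large changes can have polynomial tails. The set $F$ in Algorithm 1 is a version of their influenced set. Behnezhad et al. (2019) and Chechik & Zhang (2019) maintain the greedy set under edge updates in polylogarithmic time. Blelloch et al. (2026) analyze a conservative affected set by tracking undecided vertices and crossing edges, which is close to the process in Appendix B.1. Shaikh (2026) uses deletion stability to study the variance of the output size on triangle-free graphs. The additional ingredient here is a threshold-weighted second moment, for nonuniform rates and all graphs, that also pays for evaluating the cascades together.

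### A.3 LOCAL COMPUTATION

Yoshida et al. (2009) bound the average number of calls made by the recursive oracle. Dalirrooyfard et al. (2026) give a potential-function proof. Lemma B.3 adapts that approach to rates and deadlines, and we claim no novelty for its unit-rate case. Its use to bound gradient covariance and curvature is, to our knowledge, new. The final optimization argument is the standard one of Ghadimi & Lan (2013).

## B PROOFS

Clocks are almost surely distinct. The auxiliary Markov chains below have finitely many states, and $\mathcal L$ denotes their generator. We use Dynkin's formula and the fact that a vertex that has not yet rung rings at rate $\lambda_v$, whatever the past.

### B.1 A QUADRATIC SUPERMARTINGALE

Fix $v$. Using the other clocks, maintain disjoint sets $C_t$ of *certain* vertices and $U_t$ of *uncertain* vertices. Start from $C_0=V\setminus N[v]$ and $U_0=N(v)$, and apply two rules.

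- When $x\in C$ rings, remove $N[x]$ from both sets.
- When $y\in U$ rings, remove $y$ from $U$ and move $N(y)\cap C$ into $U$.

Other rings do nothing. Let $F$ be the set of vertices that ring while uncertain by time $H$, and put $\nu=|F|$. Let $\sigma$ be the time of the first uncertain ring, or $\infty$ if there is none.

Consider the run on $G-v$, the run on $G-N[v]$, or the actual run on $G$. Up to time $H$, its available set $A_t$ satisfies
$$C_t\subseteq A_t\setminus\{v\}\subseteq C_t\cup U_t. \tag{9}$$
This follows by induction over rings. A certain ring is selected in every run. An uncertain ring can remove only its closed neighborhood, which the second rule excludes from $C$. The ring of $v$ can remove only vertices of $N[v]$, which are never certain.

Thus $S_v^+$ and $S_v^-$ agree outside $F\cup\{v\}$. Before time $\sigma$, the set $U_t$ consists exactly of the neighbors of $v$ that are available in the run on $G-v$. Therefore
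$$K_v\le1+\nu,\qquad \tau_v=\min(\sigma,H). \tag{10}$$

For $y\in U$ and $x\in C$, put $a_y=\lambda(N(y)\cap C)$ and $b_x=\lambda(N(x)\cap U)$. Define
$$M=\lambda(U),\qquad \beta=\sum_{y\in U}\lambda_ya_y=\sum_{x\in C}\lambda_xb_x,\qquad Q=M^2+\beta.$$
Equivalently, $\beta$ sums $\lambda_y\lambda_x$ over the *boundary edges* $(y,x)\in U\times C$.

**Lemma B.1.** $\mathcal LM\le-\mu M$ and $\mathcal LQ\le-\mu Q$.

*Proof.* A ring of $y\in U$ changes $M$ by $a_y-\lambda_y$. A ring of $x\in C$ changes it by $-b_x$. The two expressions for $\beta$ cancel, so
$$\mathcal LM=-\sum_{y\in U}\lambda_y^2\le-\mu M.$$
The same jumps give
$$\mathcal L(M^2)=-2M\sum_{y\in U}\lambda_y^2+\sum_{y\in U}\lambda_y(a_y-\lambda_y)^2+\sum_{x\in C}\lambda_xb_x^2. \tag{11}$$

For a boundary edge $(y,x)$, put $\omega_{yx}=\lambda\big((N(x)\cap C)\setminus N(y)\big)$. The edge leaves the boundary exactly when a vertex rings in $C\cap(N(y)\cup N(x))$ or in $U\cap N(x)$. These sets contain $x$ and $y$, respectively. Their total rate is $a_y+\omega_{yx}+b_x$.

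New boundary edges appear only when some $y\in U$ rings. Their total mass is then $\sum_{x\in N(y)\cap C}\lambda_x\omega_{yx}$. The terms involving $\omega$ therefore cancel:
$$\mathcal L\beta=-\sum_{(y,x)}\lambda_y\lambda_x(a_y+b_x)=-\sum_{y\in U}\lambda_ya_y^2-\sum_{x\in C}\lambda_xb_x^2. \tag{12}$$
Adding (11) and (12), and using $\mu\le\lambda_y\le M$ for $y\in U$, gives
$$\mathcal LQ=-2M\sum_{y\in U}\lambda_y^2-2\sum_{y\in U}\lambda_y^2a_y+\sum_{y\in U}\lambda_y^3\le-\mu(M^2+2\beta)\le-\mu Q.\qquad\square$$

### B.2 THRESHOLD-WEIGHTED MOMENTS

For $y\in F$, let $k_y$ count the neighbors of $y$ that are in $C\cup U$ just before $T_y$ and have clocks at most $H$. Products involving $\sigma$ are taken to be zero when $\nu=0$.

**Lemma B.2.** Put $I_0=h^2Q_0$, $I_1=h^2\lambda(N(v))$ and $I_2=2h^2$. For $j=0,1,2$,
$$\mathbb E\big[\sigma^j\nu(\nu-1)\big]\le2I_j,\qquad \mathbb E\Big[\sigma^j\sum_{y\in F}k_y\Big]\le I_j.$$

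*Proof.* We will repeatedly use $\int_t^He^{-\mu(s-t)}\,ds\le h$ for $0\le t\le H$.

Suppose that $y\in U$ rings at time $s\le H$, and let $M$ and $a_y$ refer to the preceding state. The new uncertain mass is at most $M+a_y$. By Lemma B.1, the conditional expected number of later uncertain rings by time $H$ is at most $h(M+a_y)$.

The conditional expectation of $k_y$ obeys the same bound. Indeed, the neighbors of $y$ in $C\cup U$ have mass at most $M+a_y$. Each such neighbor $x$ rings by time $H$ with conditional probability at most $\min(1,\lambda_xH)\le h\lambda_x$.

At this ring, $\sigma$ equals the predictable quantity $\sigma\wedge s$. Also $\sum_{y\in U}\lambda_y(M+a_y)=Q$. Summing over uncertain rings therefore shows that both $\mathbb E[\sigma^j\binom\nu2]$ and $\mathbb E[\sigma^j\sum_{y\in F}k_y]$ are at most
$$h\int_0^Hf_j(s)\,ds,\qquad f_j(s)=\mathbb E\big[(\sigma\wedge s)^jQ_s\big]. \tag{13}$$
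For $j=0$, Lemma B.1 gives $f_0(s)\le e^{-\mu s}Q_0$, which proves the claim.

For $j=1,2$, put $q(s)=\mathbb E[Q_s\mathbf 1_{\{\sigma>s\}}]$. The product rule and Lemma B.1 give
$$f_j'(s)\le-\mu f_j(s)+js^{j-1}q(s),\qquad f_j(0)=0.$$
Hence (13) is at most $h^2\int_0^\infty js^{j-1}q(s)\,ds$.

Let $r(s)=\mathbb E[M_s\mathbf 1_{\{\sigma>s\}}]$. This is the density of $\sigma$ on $(0,\infty)$, so $\int_0^\infty r\le1$. Before $\sigma$, certain rings decrease $M$ at total rate $\beta$. Uncertain rings occur at rate $M$ and send $M_s\mathbf 1_{\{\sigma>s\}}$ to zero. Thus $r'=-q$, and
$$\int_0^\infty q(s)\,ds\le r(0)=\lambda(N(v)),\qquad \int_0^\infty s\,q(s)\,ds\le\int_0^\infty r(s)\,ds\le1.\qquad\square$$

*Proof of Theorem 3.1.* Every integer $\nu\ge0$ satisfies $(1+\nu)^2\le4+3\nu(\nu-1)$. When $\nu\ge1$, we have $X_v=\lambda_v\sigma$. By (10) and Lemma B.2,
$$\mathbb E[\min(1,X_v)K_v^2]\le4+6\lambda_vI_1\le4+6\kappa^2(d_v-1)\le6\kappa^2d_v,$$
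$$\mathbb E[\min(1,X_v^2)K_v^2]\le4+6\lambda_v^2I_2\le16\kappa^2.$$
Finally, the Efron–Stein inequality (Efron & Stein, 1981) bounds the variance by the sum of the expected one-coordinate conditional variances. Since $|\delta_v|\le K_v$,
$$\operatorname{Var}w(S)\le\sum_v\mathbb E\big[e^{-X_v}(1-e^{-X_v})\delta_v^2\big]\le6\kappa^2\sum_vd_v=6\kappa^2(n+2m).\qquad\square$$

### B.3 CORRECTNESS AND COST OF THE SHARED COMPUTATION

*Proof of Theorem 3.2.* Given the other clocks, $v$ is selected with probability $1-e^{-X_v}$. Unbiasedness therefore follows from (4). For $x>0$,
$$(1-e^{-x})\Big(\frac{x}{e^x-1}\Big)^2\le\min(1,x),\qquad (xe^{-x})^2\le\min(1,x^2).$$
The moment bounds now follow from Theorem 3.1.

**Correctness.** We show by induction over time that the marked vertices are $v$ and the retained vertices that have entered $U$. By (9), the vertices that have rung while certain are exactly the unmarked vertices selected so far in the actual run. A dequeued vertex $y$ is still uncertain exactly when no neighbor has rung while certain. Step 2 tests this condition.

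Again by (9), a retained vertex is certain just before $T_y$ exactly when it is unmarked and its exit time is at least $T_y$. Step 2 therefore marks the correct neighbors, completing the induction. In particular, it computes the set $F$ of Appendix B.1.

Outside $F\cup\{v\}$, both $S_v^+$ and $S_v^-$ consist of the certain rings. No vertex of $F$ has an earlier neighbor among those rings. Hence
$$S_v^-\cap F=\mathrm{Greedy}(F),\qquad S_v^+\cap F=\mathrm{Greedy}(F\setminus N(v)).$$
Together with (10), this proves that Step 3 is correct.

**Cost.** Preprocessing takes $O((n+m)\log n)$ operations, including search trees for adjacency tests. Marks are stamped with $v$, so they need no clearing.

For $y\in F$, the neighbors with exit time at least $T_y$ form a prefix of its sorted list. By (9), this prefix has length at most $k_y+1$. There are consequently at most $d_v+\sum_{y\in F}k_y$ queue entries.

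Suppose a scan of $L_y$ passes a marked vertex $y'\ne v$. Since $y'$ is selected and marked, (9) implies $y'\in F$. The scan has found no earlier unmarked vertex, so $y$ was in $C\cup U$ just before $T_{y'}$. We charge this step to $k_{y'}$. Steps that pass $v$ number at most $d_v$.

Step 3 uses $O(\nu^2)$ adjacency tests. The total cost for $v$ is therefore
$$O(\log n)\Big(d_v+\nu(\nu-1)+\sum_{y\in F}k_y\Big). \tag{14}$$
The expression in parentheses does not depend on $T_v$.

For $\widehat g^{\rm sel}$, we pay (14) only when $v\in S$. Given the other clocks, this has probability at most one, and at most $\lambda_v\sigma$ when $\nu\ge1$. Lemma B.2 bounds the expected cost by
$$O(\log n)(d_v+3\lambda_vI_1)=O(\kappa^2d_v\log n).$$
Summing over $v$ proves (a).

For $\widehat g^{\rm all}$, the expected cost is $O(\log n)(d_v+3I_0)$, where
$$I_0\le\kappa^2\Big(d_v^2+\sum_{y\in N(v)}d_y\Big).$$
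Summing over $v$ proves (b). $\square$

### B.4 LOCAL SCORES AND TRAINING

**Lemma B.3.** For every vertex $v$, $\sum_u\Pr(v\in P_u)\le\kappa^2d_v$.

*Proof.* By linearity, we may use the same clocks for all roots. Give each vertex a counter, initially $\phi(x)=\mathbf 1_{\{x=v\}}$. When any vertex $y$ rings, add $\phi(y)$ to the counter of each neighbor that was available just before the ring.

A called vertex $x$ calls its neighbor $y$ exactly when $x$ is available just before $T_y$. Thus $\phi(u)$ at time $T_u$ is the number of calls to $v$ in the uncached recursion from $u$, counting the root call if $u=v$.

Let $A$ be the available set and put $\alpha_x=\lambda(N(x)\cap A)$. Summing over vertices that have not rung, define
$$\Psi=\sum_x\lambda_x\phi(x),\qquad \Xi=\sum_x\lambda_x\phi(x)\alpha_x.$$
The update rule gives $\mathcal L\Psi\le\Xi-\mu\Psi$.

View $\Xi$ as the sum of $\lambda_x\phi(x)\lambda_y$ over adjacent pairs $(x,y)$ with $x$ not yet rung and $y$ available. Counter updates increase it at rate at most
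$$\sum_x\lambda_x\phi(x)\sum_{y\in N(x)\cap A}\lambda_y\alpha_y.$$
Each pair $(x,y)$ disappears at rate at least $\lambda_y+\alpha_y$, the rate at which $y$ becomes unavailable. The terms with $\alpha_y$ cancel, leaving $\mathcal L\Xi\le-\mu\Xi$. Consequently
$$\mathbb E\Psi_t\le e^{-\mu t}\lambda_v\big(1+t\lambda(N(v))\big).$$
The expected sum of the counters at rings before the deadline is
$$\int_0^H\mathbb E\Psi_t\,dt\le h\lambda_v+h^2\lambda_v\lambda(N(v))\le\kappa^2d_v.\qquad\square$$

*Proof of Theorem 3.3.* Fix a root $u$. Its *transcript* consists of $P_u$ and the clocks on $P_u$. The transcript determines the answer and all exposures.

A given feasible transcript occurs exactly when the clocks on $P_u$ take their stated values and $T_y>c_y$ for all $y\notin P_u$. These inequalities are necessary, since a called vertex calls every neighbor that rings before its exit time. They are sufficient by induction in clock order, since each vertex of $P_u$ then makes the same calls and receives the same answers. The empty transcript is the event $T_u>H=c_u$.

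The set of feasible transcripts does not depend on the rates. With respect to Lebesgue measure on the recorded clocks, the transcript has density
$$p_z=\prod_{y\in P_u}\lambda_y\prod_{y\in V}e^{-\lambda_yc_y}.$$
Hence $\nabla\log p_z=\xi$ and $\nabla^2\log p_z=-\operatorname{diag}(\lambda_yc_y)$.

We have $c_y\le T_y$. For $z'$ near $z$, the ratio $p_{z'}/p_z$ and its first two derivatives are therefore dominated by a constant times the integrable variable $\exp(\frac12\sum_y\lambda_yT_y)$. For any bounded function $\psi$ of the transcript, differentiation under the integral gives
$$\nabla\mathbb E\psi=\mathbb E[\psi\xi],\qquad \nabla^2\mathbb E\psi=\mathbb E\big[\psi\big(\xi\xi^\top-\operatorname{diag}(\lambda_yc_y)\big)\big]. \tag{15}$$
Taking $\psi=1$ yields
$$\mathbb E[\xi\xi^\top]=\operatorname{diag}(\mathbb E\lambda_yc_y)=D_u,\qquad D_u:=\operatorname{diag}\big(\Pr(y\in P_u)\big).$$

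Now take $\psi=\mathbf 1_{\{u\in S\}}$. The first identity in (15) gives $\mathbb E\widehat g^{(u)}=w_u\nabla\Pr(u\in S)$. Since $|w_u\psi|\le1$, we also have $\mathbb E[\widehat g^{(u)}\widehat g^{(u)\top}]\preceq D_u$.

The second identity in (15) writes $\nabla^2\Pr(u\in S)$ as a difference of two matrices, each between $0$ and $D_u$. It therefore lies between $-D_u$ and $D_u$. Lemma B.3 states that $\sum_uD_u\preceq\kappa^2D$. Summing over the independent roots proves (8) and the Hessian bound.

Each called vertex $x$ scans and sorts its neighbors once, at cost $O(d_x\log(\Delta+2))$. Lemma B.3 gives the stated total work. $\square$

*Proof of Corollary 3.4.* For a uniform root, $B_\theta^\top\widehat g^{(u)}$ has mean $\nabla f$. By (8), its second moment is at most
$$\frac{\kappa^2}{n}\sum_vd_v\|\nabla_\theta z_v\|^2\le\Lambda.$$
Theorem 3.2(b) implies $|g_v|\le4\kappa$. The chain rule and the Hessian bound then give
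$$\|\nabla^2f\|_{\rm op}\le\Lambda+4\kappa\Gamma^2\le5\Lambda.$$
With step size $\eta$, Taylor's theorem yields
$$\mathbb Ef(\theta_{t+1})\ge\mathbb Ef(\theta_t)+\eta\,\mathbb E\|\nabla f(\theta_t)\|^2-\tfrac52\eta^2\Lambda^2.$$
Since $0\le f\le1$, the mean squared gradient over $k$ steps is at most $1/(\eta k)+\frac52\eta\Lambda^2$. For the stated step size and number of steps, each term is at most $\varepsilon^2/2$.

A step reads at most $1+\sum_{x\in P_u}d_x$ rates. Averaging over $u$ and applying Lemma B.3 finishes the proof. $\square$

### B.5 LOWER BOUNDS

*Proof of Proposition 4.1.* Take $k$ copies of $K_{\Delta,\Delta}$, with values $1$ on one side and $1/2$ on the other. Add $k\Delta$ disjoint edges whose endpoints have value $1$. Each complete bipartite component returns either side with probability $1/2$. Hence
$$\operatorname{Var}w(S)=k\Delta^2/16=n\Delta/64.$$

Conditioning (3) on the sampled sets can only decrease its variance, so we may assume $\bar s_i=s_{S_i}$. At an endpoint of an added edge, these scores are independent fair signs times $1/2$. They are independent of all rewards. Each leave-one-out coefficient has second moment $\frac{\ell}{\ell-1}\operatorname{Var}w(S)$. The coordinate's variance is thus $\operatorname{Var}w(S)/(4(\ell-1))$, and there are $n/2$ such endpoints. $\square$

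*Proof of Proposition 4.2.* Write $g=\mathsf Aw$, where $\mathsf A_{vu}=\partial_{z_v}\Pr(u\in S)$. By (4) and (6), every row of $\mathsf A$ has $\ell_1$ norm at most $\mathbb E[X_ve^{-X_v}K_v]\le4$. Hence $\|\mathsf A\|_F\le4\sqrt n$.

The diagonal entries are $\mathsf A_{vv}=\mathbb E[X_ve^{-X_v}]$. Choose a neighbor $u$ of $v$. With probability at least $e^{-3}/(2\Delta)$, both of the following hold:

- $T_u\in[1/(2\Delta),1/\Delta]$;
- all clocks in $(N(u)\cup N(v))\setminus\{u,v\}$ exceed $1/\Delta$.

On this event $X_v=T_u$. Therefore $\mathsf A_{vv}\ge\gamma:=e^{-4}/(4\Delta^2)$.

Given the algorithm's randomness and observations, $w$ is Gaussian with covariance $I-\Pi$. Here $\Pi$ projects onto the span of the queried indicator vectors and has rank at most $\ell$. The conditional squared error is at least $\|\mathsf A(I-\Pi)\|_F^2$. By Cauchy–Schwarz,
$$\gamma n\le\operatorname{tr}\mathsf A\le4\sqrt{n\ell}+\sqrt n\,\|\mathsf A(I-\Pi)\|_F.$$
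If $\ell\le\gamma^2n/64$, the error is at least $\gamma^2n/4$. We may take $c_\Delta=\gamma^2/64$.

For the upper bound, averaging over the Gaussian values gives $\mathbb E_w\delta_v^2=K_v\le K_v^2$. The second inequality in (6) then bounds each coordinate's variance by $16$. $\square$

*Proof of Proposition 4.3.* Pad the two lists by repetition so that $\ell=2^k$, and index the first list by $\{0,1\}^k$. Build six layers.

1. Take $k$ disjoint edges $c_{i,0}c_{i,1}$ and one further edge $vv'$.
2. For each index $a$, add a vertex adjacent to all $c_{i,1-a_i}$.
3. For each coordinate $j$, add a vertex adjacent to the indices whose vectors are zero at $j$.
4. For each vector $b$ of the second list, add a vertex adjacent to the coordinates where $b$ is one.
5. Add a vertex $o$ adjacent to all of layer 4.
6. Add $\ell$ vertices of value one, each adjacent to $o$ and $v'$.

All other values are zero. The vertex $v$ has degree one, and $n+m=O(\ell(k+p))$. Give layer $i$ the rate $\rho^{6-i}$, where $\rho=100n^3$. By a union bound, the clocks are ordered by layer except with probability at most $n^2/\rho$.

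The races on the first $k$ edges define a uniform index $a$, independent of $T_{v'}$. Call $a$ *good* if its vector is orthogonal to some vector of the second list. When the clocks are ordered by layer, the process selects:

- only $a$ in layer 2;
- the support of its vector in layer 3;
- the vectors orthogonal to it in layer 4;
- the vertex $o$ exactly when $a$ is not good.

On this event, $\tau_v=T_{v'}$ and $\delta_v=\ell\,\mathbf 1_{\{a\text{ is good}\}}$. The variable $X=\lambda_vT_{v'}$ is a unit exponential, so $\mathbb E[Xe^{-X}]=1/4$. Off the event, the integrand in (4) differs from $Xe^{-X}\ell\,\mathbf 1_{\{a\text{ is good}\}}$ by at most $\ell$. Therefore
$$\Big|g_v-\tfrac14\#\{\text{good indices}\}\Big|\le\frac{\ell n^2}{\rho}\le\frac1{100}.$$
An estimate within $1/10$ decides whether an orthogonal pair exists. Computing it in time $O((n+m)^{2-\epsilon})$ would contradict the conjecture. $\square$
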